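# Learning from Egoistic Users in Short Sessions: Two Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that serves users with conflicting interests rarely knows who they are, but it often knows that several consecutive actions came from one person. We ask what this knowledge is worth in the model of Raman and Joachims, where each of $N$ user types gives feedback that is $\alpha$-informative, in expectation, for its own utility. We show that the best attainable fraction of the optimal social utility has two thresholds in the session length $k$. Below $2\sqrt N-O(1)$ it is of order $\alpha$, up to a logarithm. From $2\sqrt N$ to $N-1$ it is of order $\sqrt\alpha$. From $k=N$ onward it equals $1/N$ for every $\alpha$, although identifying the types can require $k=2N-1$. The first threshold is located up to four values of $k$, and the second exactly.

**Keywords:** Coactive Learning, Social Utility, Implicit Feedback, Mixture Models.

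## 1 Introduction

A search engine that receives an ambiguous query has to satisfy several groups of users with one result. Each user's clicks point toward what that user wants, and different groups point in different directions. Raman and Joachims [1] formalized this as coactive learning from egoistic users: a user of unknown type sees an object and returns one that is better for her, while the system tries to maximize average utility.

Their regret bounds ask much of the users. Feedback must close an $\alpha$ fraction of the gap to the user's optimum. It must also add a $\delta_i$ fraction of her current utility, with $\delta_i$ proportional to $(1-p_i)/p_i$ for a type of probability $p_i$. A user who already sees her favorite object cannot do this, and every shortfall enters the bound. We keep only the first requirement.

Their model also draws a new user in every round, whereas real users stay for a session. Linked feedback ought to help separate the types. Known results on mixtures confirm this for sessions of length $2N-1$, which identify $N$ arbitrary types, and show that shorter sessions need not identify them. This leaves open what shorter sessions are good for.

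We study the largest fraction $\rho_{N,k}(\alpha)$ of the optimal social utility that can be guaranteed in the long run, for a repeated query, with at most $N$ types and sessions of length $k$. Table 1 gives the answer.

**Table 1.** Main results. Hidden constants depend only on $N$.

| Session length | $\rho_{N,k}(\alpha)$ | Theorems |
|---|---|---|
| $k\ge N$ | exactly $1/N$ | 1 |
| $2\lfloor\sqrt N\rfloor\le k<N$ | $\Theta(\sqrt\alpha)$ | 2, 3 |
| $2\le k\le 2\lfloor\sqrt N\rfloor-5$ | between $\alpha/N$ and $O(\alpha\log(e/\alpha))$ | 2, 4 |
| $2\le k\le N^{1/3}-1$ | $\Theta(\alpha)$ | 2, 4 |

With 100 types, for example, the exponent of $\alpha$ is $1$ for $2\le k\le15$, it is $1/2$ for $20\le k\le99$, and it is $0$ from $k=100$ on. Our guarantees hold for each type separately, however rare it is. They concern the information in the feedback, and we make no claim of computational efficiency.

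## 2 Related Work

Coactive learning was introduced by Shivaswamy and Joachims [2] and extended to submodular utilities in [3]. With a single user and exact optimization, $\alpha$ affects only the speed of convergence. Multitask coactive learning [4] allows several users whose identities are known. Micha and Varsamis [5] ask which voting rules can be computed from improvement feedback.

Sessions are grouped samples from a mixture. Groups of size $2N-1$ are necessary and sufficient to identify $N$ arbitrary components [6–8]. Closest to our Theorem 1 is the work of Vandermeulen and Saitenmacher [9], which implies that size $N$ suffices when every three components are linearly independent. We make no such assumption, and Theorem 2 applies even when a continuum of populations fits the data. Moment matching without identification has been used for latent bandits with observed rewards [10]. Ge et al. [11] recover voter distributions from a few comparisons per voter, given a specified response model and queries in every direction. Our response model is unknown. To our knowledge, no earlier work quantifies the utility attainable from linked improvement feedback when the types are not identifiable.

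We borrow several ideas. Hedging over a short list comes from list-decodable learning [12]. Lemma 3 is a known Cayley–Bacharach-type fact (compare [13]), which we prove for completeness. Confining atoms by squaring polynomials is standard in moment problems [14]. The count in Lemma 4 is the one in the Delsarte–Goethals–Seidel bound for designs on the sphere [15]. Lemma 5 adapts Glaeser's inequality [16], and Theorem 4 adapts the cubature construction of Schmid and Xu [17].

## 3 Learning Problem and Model

An example shows the difficulty. Place $3n$ documents evenly around a circle. Three equally likely types each want one document, and the wanted documents form an equilateral triangle of unknown orientation. A user who is shown a wrong document returns the right one with probability $\alpha$, and sometimes returns another wrong one. Section 5.1 chooses these errors so that sessions of length two reveal nothing about the orientation, as long as $n\le1/\sqrt{3\alpha}$. The system can then only guess among $n$ triangles. Theorem 2 says that no population of three types is worse by more than a constant factor.

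### 3.1 Learning Problem

We consider a single repeated query, as in Section 5.2 of [1], with a finite set $Y$ of objects such as rankings. Finitely many recurring queries can be treated separately. There are at most $N$ types. Type $i$ has probability $p_i>0$, personal utility $U_i:Y\to\mathbb R_{\ge0}$ with maximum $U_i^*$, and a stochastic matrix $K_i$, its *kernel*. When shown $y$, it returns $\bar y$ with probability $K_i(y,\bar y)$, independently of the past. The social utility is $U=\sum_ip_iU_i$, with maximum $U^*$.

**Definition 1.** *Feedback is **expected $\alpha$-informative**, for $\alpha\in(0,1]$, if for all $i$ and $y$,*
$$\sum_{\bar y}K_i(y,\bar y)U_i(\bar y)\ \ge\ U_i(y)+\alpha\big(U_i^*-U_i(y)\big).\tag{1}$$

This is Definition 1 of [1] without the $\delta_i$ term and without slack.

In each of $T$ sessions a hidden type is drawn from $p$ and stays for $k$ rounds. In each round the learner presents an object, chosen adaptively, and observes the feedback. We measure
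$$REG_T(\rho)=\frac1{kT}\sum_{t=1}^T\sum_{j=1}^k\big(\rho\,U^*-U(y_{t,j})\big).$$
Call $\rho$ *attainable* if, for every finite $Y$, some learner has $\limsup_T\mathbf E[REG_T(\rho)]\le0$ on every population satisfying (1). The learner may know $N,k,\alpha,T$. We write $\rho_{N,k}(\alpha)$ for the supremum of the attainable values.

Our guarantees allow arbitrary nonnegative utilities. The hard instances of Sections 5.1 and 5.2 use only the coverage utilities of [1].

### 3.2 What Sessions Reveal

The distribution of the whole interaction depends on the population only through its *session law*
$$P(y_1,\bar y_1,\dots,y_k,\bar y_k)=\sum_ip_i\prod_{j=1}^kK_i(y_j,\bar y_j).$$
Since rows sum to one, knowing $P$ is equivalent to knowing the integrals of all polynomials of degree at most $k$ against the measure $\sum_ip_i\delta_{K_i}$ on matrices.

All our impossibility results use the following **averaging principle**. Suppose finitely many populations share a session law, and for every $y$ the average of $U(y)/U^*$ over them is at most $\rho$. Then $\rho_{N,k}(\alpha)\le\rho$. Indeed, the presented objects have the same distribution under all of them, so $\mathbf E[REG_T(\rho')]/U^*$ averages to at least $\rho'-\rho$ for every $T$.

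For the guarantees we need three terms.

- A probability measure on kernels is *consistent* with $P$ if it has at most $N$ atoms and session law $P$.
- A *candidate* is a pair $(K,u)$, where $K$ is an atom of a consistent measure, $u:Y\to[0,1]$ has maximum 1, and $Ku\ge\alpha+(1-\alpha)u$ pointwise.
- A lottery $\sigma$ on $Y$ is *$\rho$-safe* if $\sigma\cdot u\ge\rho$ for every candidate.

**Lemma 1.** *If $(K,u)$ is a candidate, then $u(y)=1$ for every recurrent state $y$ of the Markov chain $K$.*

*Proof.* Some stationary distribution $\pi$ has $\pi(y)>0$. From $\pi\cdot u=\pi\cdot Ku\ge\alpha+(1-\alpha)\pi\cdot u$ we get $\pi\cdot u=1$. ∎

## 4 Social Learning Algorithms

We first reduce learning to the existence of safe lotteries. We then construct such lotteries for long and for short sessions.

### 4.1 Learning a Safe Lottery

A *model* is a tuple $\omega=(p,K_1,\dots,K_N,u)$ consisting of a probability vector, $N$ kernels, and a function $u:Y\to[0,1]$ with maximum 1 and $K_1u\ge\alpha+(1-\alpha)u$. Zero probabilities are allowed, so the models form a compact semialgebraic set. Let $P_\omega$ be the session law of $\omega$, and define
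$$\mathrm{loss}(\sigma,\omega)=p_1\max\{\rho-\sigma\cdot u,\,0\}.$$
A maximum over an empty set of models is taken to be zero.

**Algorithm 1.** SafeLottery($\rho$)

1. Present each sequence in $Y^k$ in $\lceil\sqrt T\rceil$ sessions, and form the empirical session law $\hat P$.
2. Choose $\sigma$ to minimize $\max\{\mathrm{loss}(\sigma,\omega):\|P_\omega-\hat P\|_\infty\le T^{-1/8}\}$.
3. In all remaining rounds, present a sample from $\sigma$.

**Lemma 2.** *If every session law has a $\rho$-safe lottery, then Algorithm 1 satisfies*
$$\mathbf E[REG_T(\rho)]\le A\,T^{-\gamma}\sum_iU_i^*,$$
*where $A,\gamma>0$ depend only on $|Y|,N,k,\alpha,\rho$.*

*Proof.* Let
$$\Delta(\varepsilon)=\sup_{\hat P}\ \min_\sigma\ \max\{\mathrm{loss}(\sigma,\omega):\|P_\omega-\hat P\|_\infty\le\varepsilon\}.$$
We claim that $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise there are $\varepsilon_j\to0$ and $\hat P_j$ whose min-max values exceed some $\delta>0$. By compactness we may assume that $\hat P_j$ converges to a session law $P$. Let $\sigma$ be safe for $P$. There are models $\omega_j$ with $\|P_{\omega_j}-\hat P_j\|_\infty\le\varepsilon_j$ and $\mathrm{loss}(\sigma,\omega_j)\ge\delta$. A limit point of these has session law $P$, $p_1>0$ and $\sigma\cdot u<\rho$, which contradicts safety.

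The function $\Delta$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that tends to zero at zero is $O(\varepsilon^{\gamma'})$ for some $\gamma'>0$ [18].

By Chebyshev's inequality, $\hat P$ is within $T^{-1/8}$ of the true law with probability $1-O(T^{-1/4})$. On this event, list any type $i$ with $U_i^*>0$ first and put $u=U_i/U_i^*$. This model takes part in step 2, so
$$p_i(\rho U_i^*-\sigma\cdot U_i)\le\Delta(T^{-1/8})\,U_i^*.$$
Sum over $i$ and use $U^*\le\sum_ip_iU_i^*$. Step 1 occupies only an $O(T^{-1/2})$ fraction of the sessions. ∎

### 4.2 Sessions of Length $N$

The next lemma restricts how two consistent measures can differ.

**Lemma 3.** *Suppose a nonzero signed measure with at most $2k$ atoms integrates every polynomial of degree at most $k$ to zero. Then its atoms are collinear, and there are at least $k+2$ of them.*

*Proof.* Fix an atom $z$ and group the other atoms by the line through $z$ on which they lie. Suppose that no group has more than $k$ members. List these atoms group by group, and pair the $j$th with the $(j+k)$th when the latter exists. This gives at most $k$ singletons or pairs, and the members of a pair belong to different groups. Each singleton or pair therefore lies on a hyperplane that misses $z$. The product of the corresponding affine functions vanishes at every atom except $z$, a contradiction.

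So every atom lies on a line containing at least $k+2$ atoms. Two such lines would contain at least $2k+3$. ∎

**Theorem 1.** *If $k\ge N$, then $\rho_{N,k}(\alpha)=1/N$ for every $\alpha\in(0,1]$.*

The types may still be unidentifiable when $N\le k\le2N-2$. The proof shows that all the ambiguity lies on one line of kernels, and that two objects serve the whole line.

*Proof.* Fix a session law, and choose a consistent measure $\mu$ with the largest number of atoms. If no other measure is consistent, take one recurrent state for each atom. By Lemma 1, the uniform lottery on these states is $1/N$-safe.

Otherwise, let $\nu\ne\mu$ be consistent. By Lemma 3, $\mu-\nu$ has at least $k+2$ atoms, all on a line $L_\nu$. The two measures agree off this line, so $\mu$ has at least as many atoms on it as $\nu$. Hence $\mu$ has at least $(k+2)/2$ atoms on $L_\nu$. Two different such lines would give $\mu$ at least $k+1>N$ atoms. So $L_\nu$ is the same line $L$ for all $\nu$.

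Every candidate kernel thus lies on $L$ or is one of at most $N-2$ atoms of $\mu$ off $L$. Take a recurrent state for each of the latter.

The kernels on $L$ form a segment $[K',K'']$. All its interior points have the same positive entries, and hence the same recurrent classes. Let $Z$ be one such class. It is closed under both $K'$ and $K''$, so it contains a recurrent state $y'$ of $K'$ and a recurrent state $y''$ of $K''$. Every kernel on the segment has $y'$ or $y''$ as a recurrent state.

We now have at most $N$ objects that include an optimum of every candidate. Lemma 2, applied to the uniform lottery on them, gives $\rho_{N,k}\ge1/N$.

For the converse, take objects $a_1,\dots,a_N,b_1,\dots,b_N$ and $N$ equally likely types, where type $i$ always returns $a_i$. In population $h$, type $i$ has utility 1 at $a_i$ and $b_h$, and 0 elsewhere. These $N$ populations satisfy (1), share a session law, and have $U^*=1$. Every object has average social utility $1/N$, so the averaging principle applies. ∎

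### 4.3 Sessions of Length $2\sqrt N$

Let $k\ge2$ and $r=\lfloor k/2\rfloor$, and fix a consistent measure $\mu$. Let $V$ be the common zero set of all polynomials of degree at most $r$ that vanish on the atoms of $\mu$. For such a polynomial $q$ and any consistent $\nu$,
$$\int q^2d\nu=\int q^2d\mu=0.$$
Thus **every candidate kernel lies in $V$**.

The set $V$ is contained in the affine hull $E$ of the atoms of $\mu$, which has dimension $D\le N-1$. If $D=0$, Lemma 1 gives a 1-safe lottery, so assume $D\ge1$. The kernels in $E$ form a $D$-dimensional polytope $C$. By John's theorem [19], there are affine coordinates $c\in\mathbb R^D$ on $E$ in which $C$ contains the unit ball and lies in the ball of radius $D$, both centered at the origin. Write $K_c$ for the matrix with coordinates $c$. Each entry is nonnegative on the unit ball, so
$$K_c(y,\bar y)=K_0(y,\bar y)+a_{y\bar y}\cdot c\quad\text{with}\quad|a_{y\bar y}|\le K_0(y,\bar y).\tag{2}$$

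**Lemma 4.** *If $N<(r+1)^2$, then every connected analytic submanifold of dimension at least two contained in $V$ lies in a two-dimensional plane.*

*Proof.* By the definition of $V$, the restriction to $V$ of a polynomial of degree at most $r$ is determined by its values on the atoms of $\mu$. These restrictions therefore span a space of dimension at most $N$.

A submanifold of dimension $e\ge3$ is locally a graph over an open subset of $\mathbb R^e$. The part above a small 2-sphere is a non-planar analytic surface. So it suffices to rule out connected non-planar analytic surfaces.

Near some point, such a surface has two affine functions $s,t$ as local coordinates, and a third affine function has nonzero Hessian in these coordinates. Otherwise the surface would be locally planar, and hence planar by analyticity. Subtract the first-order Taylor polynomial of the third function, rescale it, and change $(s,t)$ affinely. We obtain an affine function $f$ on $E$ whose expansion on the surface is
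$$f=s^2+\beta_1st+\beta_2t^2+\text{higher-order terms}.$$

Order the monomials in $s,t$ by increasing total degree, and then by decreasing power of $s$. The first monomial of a product is the product of the first monomials. For $0\le b\le r$ and $0\le j\le2(r-b)$, consider
$$f^{\lfloor j/2\rfloor}\,s^{\,j\bmod2}\,t^b.$$
It has degree at most $\lceil j/2\rceil+b\le r$ on $E$, and its first monomial on the surface is $s^jt^b$. These functions are therefore linearly independent on $V$. There are $\sum_{b=0}^r(2(r-b)+1)=(r+1)^2>N$ of them, a contradiction. ∎

So $V$ consists of curves and planar pieces. To cover the curves we use the distance
$$d(c,c')=\max_y\big\|\sqrt{K_c(y,\cdot)}-\sqrt{K_{c'}(y,\cdot)}\big\|_2,\qquad c,c'\in C.$$
A *tame arc* is the image of an interval, possibly a single point, under a map $\psi$ into $\mathbb R^D$ with two properties. First, $|\psi(t)-\psi(t')|\ge|t-t'|$. Second, each coordinate of $\psi$ is 2-Lipschitz and either convex or concave.

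**Lemma 5.** *A tame arc contains at most $1+12D/\varepsilon$ points of $C$ whose pairwise distances $d$ are at least $\varepsilon$.*

The bound does not depend on $|Y|$, even though the arc may enter and leave $C$ many times, and $d$ can be as large as the square root of Euclidean distance near the boundary.

*Proof.* Let the points have parameters $t_0<\dots<t_n$. Then $t_n-t_0\le\operatorname{diam}C\le2D$. Interpolate linearly between them and extend by constants. By convexity of $C$, this gives a map $\varphi:\mathbb R\to C$.

On $[t_0,t_n]$, the slope of each coordinate of $\varphi$ is monotone and lies in $[-2,2]$. Its total variation on $\mathbb R$ is thus at most 8. Let $\kappa$ be the measure that gives each $t_j$ the Euclidean length of the jump of $\varphi'$ there. Its total mass is at most $8D$. Put
$$M(t)=\sup_{h>0}\kappa([t-h,t+h])/h.$$
The one-dimensional Hardy–Littlewood inequality says that $\{M>\lambda\}$ has length at most $4\kappa(\mathbb R)/\lambda$. Hence
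$$\int_{t_0}^{t_n}\sqrt{M(t)}\,dt\le\int_0^\infty\min\{2D,\,32D/s^2\}\,ds=16D.\tag{3}$$

Fix an entry $(y,\bar y)$, and let $g(t)=K_{\varphi(t)}(y,\bar y)$ and $w=K_0(y,\bar y)$. By (2), $|g'(t+h)-g'(t)|\le wM(t)|h|$ away from the breakpoints. So if $t$ is not a breakpoint, then for every real $h$,
$$0\le g(t+h)\le g(t)+hg'(t)+\tfrac12wM(t)h^2.$$
It follows that $g'(t)^2\le2wM(t)g(t)$. Since $g$ is nonnegative and piecewise linear, $\sqrt g$ is absolutely continuous, and
$$\Big|\sqrt{g(t_j)}-\sqrt{g(t_{j-1})}\Big|\le\sqrt w\int_{t_{j-1}}^{t_j}\sqrt{M/2}.$$
Square and sum over $\bar y$. The weights $w$ sum to one, so the distance $d$ between consecutive points is at most $\int_{t_{j-1}}^{t_j}\sqrt{M/2}$. By (3), $n\varepsilon\le16D/\sqrt2\le12D$. ∎

**Lemma 6.** *Let $(K_c,u)$ be a candidate, and let $c'\in C$ satisfy $d(c,c')\le\varepsilon=\sqrt\alpha/5$. After $n=\lceil1/\alpha\rceil$ steps of the chain $K_{c'}$ from any start, the expected value of $u$ is at least $1/4$.*

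*Proof.* Let $Q,Q'$ be the laws of the $n$-step paths of $K_c,K_{c'}$ from that start. Iterating $K_cu\ge\alpha+(1-\alpha)u$ gives $\mathbf E_Q[u(y_n)]\ge1-1/e$.

In every row, $\sum_{\bar y}\sqrt{K_c(y,\bar y)K_{c'}(y,\bar y)}\ge1-\varepsilon^2/2$. Summing over the steps from last to first gives $\sum\sqrt{QQ'}\ge(1-\varepsilon^2/2)^n$. Thus $\|\sqrt Q-\sqrt{Q'}\|_2^2\le n\varepsilon^2\le2/25$. Since $0\le u\le1$, the triangle inequality yields
$$\sqrt{\mathbf E_{Q'}[u(y_n)]}\ge\sqrt{1-1/e}-\sqrt2/5>1/2.\qquad∎$$

**Theorem 2.** *For every $k\ge2$, $\rho_{N,k}(\alpha)\ge\alpha/N$. If $k\ge2\lfloor\sqrt N\rfloor$, then $\rho_{N,k}(\alpha)\ge c_N\sqrt\alpha$, where $c_N>0$ depends only on $N$.*

The square root has a simple source. A user needs about $1/\alpha$ rounds to approach her optimum, which may be far more than a session provides. The learner can simulate those rounds with any kernel within distance about $\sqrt\alpha$ of hers, and $O(1/\sqrt\alpha)$ such kernels cover a curve.

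*Proof.* By (2), $K_c\le(1+D)K_0\le NK_0$ entrywise for $c\in C$. Every candidate has $K_cu\ge\alpha$, so any row of $K_0$ is an $\alpha/N$-safe lottery. Lemma 2 gives the first claim.

The hypothesis of the second claim is equivalent to $N<(r+1)^2$. We use two standard facts about semialgebraic families [18, 20]. Their fibers have a uniformly bounded number of connected components. Moreover, the fibers can be partitioned, semialgebraically in the parameter, into a uniformly bounded number of connected analytic submanifolds.

For fixed $D$ and $r$, all possible sets $V$ belong to one such family, because each is the zero set of a single polynomial of degree at most $2r$. Partition $V$ in this way. Cut each one-dimensional piece into points and arcs on which a fixed coordinate of the tangent is largest in absolute value, and parametrize each arc by that coordinate. Cut again so that the second derivative of every coordinate has constant sign. The resulting arcs are tame. Their number is uniformly bounded, because the conditions used to cut are semialgebraic.

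Together with Lemma 4, this covers $V$ by at most $J$ tame arcs and planes, with $J$ depending only on $D$ and $r$. By Theorem 1 we may assume $k<N$, so $J$ is bounded in terms of $N$.

Each of the planes meets $C$ in a polygon, possibly empty or degenerate. All kernels in its relative interior have the same positive entries. By Lemma 1, one object is optimal for all candidates there, and we put that object on a list.

The relative boundary of the polygon is covered by four tame arcs. To see this, take an orthonormal basis $e_1,e_2$ of the plane, and group the edges according to which of $\pm e_1,\pm e_2$ is closest to their outer normal. Each group is the graph of a convex or concave 1-Lipschitz function.

All remaining candidate kernels lie on at most $4J$ tame arcs. On each arc choose a maximal $\sqrt\alpha/5$-separated set of points of $C$. For each chosen point, add the lottery of Lemma 6 to the list. By Lemma 5, the list has at most
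$$J+4J\big(1+60D/\sqrt\alpha\big)$$
entries. Every candidate gets at least $1/4$ from one of them. Their uniform mixture is therefore $c_N\sqrt\alpha$-safe, and Lemma 2 completes the proof. ∎

## 5 Limits of Learning from Sessions

We now ask (a) whether $\sqrt\alpha$ can be improved when $k<N$, (b) whether it can be reached with much shorter sessions, and (c) what part the randomness of the feedback plays.

### 5.1 Can Sessions Shorter than $N$ Do Better?

One construction supplies the hard instances for both thresholds.

**Lemma 7.** *Let $\lambda_1,\dots,\lambda_n$ be probability measures on a Euclidean unit sphere. Suppose they have disjoint supports, at most $N$ atoms each, and equal moments up to degree $k$. Let $X$ be the union of their supports. If*
$$4\alpha\sum_{x'\in X\setminus\{x\}}|x-x'|^{-2}\le1\quad\text{for all }x\in X,\tag{4}$$
*then $\rho_{N,k}(\alpha)\le1/n$.*

*Proof.* The objects are the points of $X$. A user of type $c\in X$ has utility 1 at $c$ and 0 elsewhere. When shown $x$, she returns $x'\ne x$ with probability
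$$\alpha\,\frac{|c-x|^2}{|x'-x|^2}=\alpha\,\frac{2-2c\cdot x}{|x'-x|^2},\tag{5}$$
and otherwise returns $x$. These probabilities sum to at most one by (4). If $x=c$, she keeps it. If $x\ne c$, she returns $c$ with probability exactly $\alpha$. So (1) holds.

Population $h$ draws its types from $\lambda_h$. The kernel is affine in $c$, so all $n$ populations have the same session law. Each object has positive social utility in only one of them, and the averaging principle applies. ∎

These are coverage utilities on sets of size one. The construction also works for sets of any size $M\le N$, with feedback that swaps a single document. The user picks a uniformly random member $x$ of the set and replaces it by a non-member $x'$ with probability (5). The same proof then gives the bound $M/n$.

**Theorem 3.** *If $k<N$, then $\rho_{N,k}(\alpha)\le2(k+1)\sqrt{\alpha/3}$.*

*Proof.* Let $n=\lfloor\sqrt{3/\alpha}/(k+1)\rfloor$. If $n=0$, the bound exceeds one. Otherwise let $X$ consist of $m=n(k+1)$ equally spaced points on the unit circle. Split it into $n$ regular $(k+1)$-gons, each with the uniform measure. Every one of these measures integrates $e^{\mathrm ij\theta}$ to zero for $0<|j|\le k$, so their moments agree up to degree $k$. Moreover,
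$$\sum_{x'\ne x}|x-x'|^{-2}=\sum_{j=1}^{m-1}\frac1{4\sin^2(\pi j/m)}=\frac{m^2-1}{12}\le\frac1{4\alpha}.$$
Apply Lemma 7 and use $\lfloor z\rfloor\ge z/2$ for $z\ge1$. ∎

### 5.2 Can Sessions Shorter than $2\sqrt N$ Reach $\sqrt\alpha$?

Lemma 4 excludes curved surfaces of candidates when $N<(r+1)^2$, where $r=\lfloor k/2\rfloor$. Slightly more types suffice to produce one.

**Theorem 4.** *If $N\ge(r+2)(r+3)$, which holds whenever $k\le2\lfloor\sqrt N\rfloor-5$, then $\rho_{N,k}(\alpha)=O(\alpha\log(e/\alpha))$. If $N\ge(k+1)^3$, then $\rho_{N,k}(\alpha)=O(\alpha)$. The constants depend only on $k$.*

*Proof.* We may assume that $\alpha$ is small in terms of $k$. Let $m=r+3$. Start from nodes $0<t_1<\dots<t_m<1/4$ with weights $w_a=1/m$. Consider all nearby $(w,t)$ that preserve the $2m-2$ power sums
$$\sum_aw_at_a^j,\qquad0\le j\le2m-3.\tag{6}$$
For any $a\ne b$, the Jacobian of (6) with respect to the $2m-2$ variables other than $t_a,t_b$ is nonsingular. Indeed, a vector in its left kernel is a polynomial of degree at most $2m-3$ that vanishes at all $m$ nodes, and doubly at $m-2$ of them, so it is zero. By the implicit function theorem, the solutions near the starting point form a smooth surface $S$, on which each pair $(t_a,t_b)$ is a coordinate system.

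For a point of $S$ and an ordered pair $a\ne b$, put $s=t_a+t_b$, $q=t_at_b$, and
$$c_{ab}=\Big(s,\ q,\ \operatorname{sign}(a-b)\sqrt{1-s^2-q^2}\Big).$$
Give $c_{ab}$ mass proportional to $w_aw_b(t_a-t_b)^2$. This defines a probability measure on the unit sphere of $\mathbb R^3$ with $m(m-1)=(r+2)(r+3)$ distinct atoms.

We claim that its moments up to degree $k$ are constant on $S$. A monomial that is odd in the third coordinate integrates to zero, by exchanging $a$ and $b$. Any other monomial of degree at most $k$ equals a polynomial $G(s,q)$ of degree at most $k$ on the sphere. Its unnormalized integral is
$$\sum_{a,b}w_aw_b(t_a-t_b)^2\,G(t_a+t_b,\,t_at_b),$$
where the terms with $a=b$ are included because they vanish. Apart from the weights, the summand is a polynomial of degree at most $k+2\le2m-3$ in each of $t_a$ and $t_b$. The sum thus depends only on (6). Taking $G=1$ shows that the normalizing constant is also fixed, which proves the claim.

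Each map $c_{ab}:S\to\mathbb R^3$ is an immersion, since $t_a\ne t_b$. On a small closed coordinate square of $S$, these maps are therefore bi-Lipschitz and have disjoint images. Take the measures at the $n=g^2$ points of a regular $g\times g$ grid in that square. For every atom $x$,
$$\sum_{x'\ne x}|x-x'|^{-2}=O\Big(g^2+g^2\!\!\sum_{j\in\mathbb Z^2,\ 0<\|j\|_\infty\le g}\!\!|j|^{-2}\Big)=O(n\log(en)).$$
Hence (4) holds for some $n=\Omega\big(1/(\alpha\log(e/\alpha))\big)$, and Lemma 7 gives the first claim.

For the second claim, let $X$ be the product of three regular $g(k+1)$-gons, scaled onto the unit sphere of $\mathbb R^6$. It splits into $n=g^3$ products of regular $(k+1)$-gons. Their uniform measures have $(k+1)^3$ atoms and equal moments up to degree $k$. The corresponding lattice sum now runs over $\mathbb Z^3$ and is $O(g)$, so the sum in (4) is $O(g^3)=O(n)$. We can therefore take $n=\Omega(1/\alpha)$. ∎

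### 5.3 Does Noise in the Feedback Matter?

Feedback is *strictly* $\alpha$-informative [2] if every object that a user can return achieves the improvement in (1). Write $\rho^{\rm strict}_{N,k}$ for the best attainable fraction under this stronger assumption. Here two rounds already give a guarantee independent of $\alpha$, though an exponentially small one.

**Theorem 5.** *$\inf_{\alpha>0}\rho^{\rm strict}_{N,2}(\alpha)=2^{-\Theta(N)}$ as $N\to\infty$.*

*Proof.* Lemma 2 also holds for strict models and candidates, since strictness is a closed semialgebraic condition. As in Section 4.3, all candidate kernels lie in a polytope $C\subset E$ of dimension $D<N$. Every $D$-dimensional convex body can be covered by $2^{O(D)}$ translates of its interior [21].

Consider one translate $z+\operatorname{int}C$, where $z$ is a difference of two matrices in $E$. Each row of $z$ sums to zero. An entry that vanishes at an interior point of $C$ vanishes on all of $E$, and hence in $z$. So for each $y$ there is an object $f(y)$ such that $z(y,f(y))\ge0$ and the entry $(y,f(y))$ is positive throughout $\operatorname{int}C$.

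Every kernel in the translate then has $K(y,f(y))>0$. For any strict candidate in the translate, applying $f$ increases $u$ until it equals 1, and then keeps it there. Iterating $f$ for $|Y|$ steps gives one object that is optimal for all these candidates. The uniform lottery over these objects, one per translate, is $2^{-O(N)}$-safe.

Conversely, let $m+1$ be the largest power of two not exceeding $N$, and let $\alpha\le1/m$. The objects are pairs $(x,j)\in\{0,1\}^m\times\mathbb Z_m$. A user of type $c\in\{0,1\}^m$ overwrites $x_j$ with $c_j$ and advances $j$. Her utility is 1 if $x=c$. Otherwise it is $\alpha l$, where $l<m$ counts the consecutive positions $j-1,j-2,\dots$ at which $x$ agrees with $c$. Each step reaches utility 1 or gains $\alpha$, so the feedback is strict.

The Hadamard code of length $m$ has $m+1$ words, and the coordinates of a uniform codeword are unbiased and pairwise independent. The kernel is affine in $c$. So the uniform populations on all translates of this code share a session law for $k=2$. Each has $U^*\ge1/(m+1)$, while every object has average social utility at most $2^{-m}+\alpha m$. Apply the averaging principle and let $\alpha\to0$. This gives the bound $(m+1)2^{-m}=2^{-\Omega(N)}$. ∎

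## 6 Conclusions

Linking the actions of anonymous, egoistic users is useful long before their types can be identified. As sessions grow, the attainable fraction of the social optimum rises from about $\alpha$ to $\sqrt\alpha$ at length $2\sqrt N+O(1)$. It stays of that order through length $N-1$, and reaches its final value $1/N$ at length $N$.

We have not determined the exponent of $\alpha$ for the four lengths just below $2\lfloor\sqrt N\rfloor$ in general, nor whether the logarithm in Theorem 4 is needed. The constant in Theorem 2 and the rate in Lemma 2 are not explicit, and the arguments through recurrent states rely on (1) holding without slack. Algorithm 1 also explores all of $Y^k$. It remains open whether the same fractions can be reached efficiently, using features that generalize across objects and queries.
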